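\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\CM}{\mathcal M}
\newcommand{\bT}{\bar T}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\quad}

\title{Markov Bases for Continuous Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional tests in an exponential family can be run with a Gibbs sampler
that changes $k$ observations at a time and keeps the sufficient statistic
fixed. On a finite sample space, some $k$ connects all data sets with the
same statistic, whatever the sample size. We show that the continuous analog
is false with few exceptions, and we identify the exceptions. For almost every
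statistic of dimension $d\ge2$ on an interval, the least $k$ is $d+1$ if the
derivatives form a Chebyshev system, and is infinite otherwise. On a closed
manifold of dimension $q\ge2$ it is infinite for almost every statistic with
$d\ge q+2$. For Neyman's moments of order up to four, five observations
suffice on the interval and no number suffices on the square. The failures
occur on sets of data of positive probability.
\end{abstract}

\section{Introduction}

An exact test of fit for the family of densities $f(u)e^{\theta\cdot T(u)}/z(\theta)$
compares the data $x_1,\dots,x_n$ with other samples having the same value of
$\sum T(x_i)$. These samples can be generated by repeatedly choosing $k$
observations and redrawing them, with their contribution to the sum held
fixed. How large must $k$ be for this to reach every sample?

On a finite sample space, the Markov bases of \citet{DS} give a value of $k$
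that works for every $n$. Its existence comes from the Hilbert basis theorem.
\citet{DHS}, denoted [DHS], develop such samplers for continuous data and
propose their subject as a continuous counterpart of that theory. This
suggests asking whether the finiteness theorem has a counterpart too. Call
the least $k$ that works for all $n$ the \emph{Markov degree} $\kappa(T)$.
Two examples show what can happen.

\head{Example 1A: Neyman's Smooth Test}
Take $T(u)=(u,u^2,\dots,u^m)$ on $[0,1]$. In [DHS, Sect.~4.4] it is
conjectured that changing $m+1$ observations at a time connects all samples
with given moments. This is true. Now let the observations lie in the unit
square and fix all mixed moments of order at most four. For every $k$ we find
five points of the square with the following property. A sample supported on
these points can never leave them by changes of $k$ observations, although
other samples have the same moments. Thus $\kappa=\infty$.

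\head{Example 1B: The Truncated von Mises Family}
Take $T(u)=(\cos u,\sin u)$ on $[0,L]$. Then $\kappa=3$ for $L\le\pi$, while
$\kappa=\infty$ for $\pi<L<2\pi$.

\medskip
Our main result, Theorem~\ref{thm:generic}, decides finiteness for almost every
statistic $T$ with values in $\R^d$, $d\ge2$. On an interval, $\kappa=d+1$ if
each nonconstant function $\theta\cdot T$ has fewer than $d$ interior critical
points, and $\kappa=\infty$ otherwise. No intermediate value occurs. On a closed
manifold of dimension at least two, $\kappa$ is finite exactly when the image
of $T$ contains the boundary of its convex hull, as it does for the von
Mises--Fisher family. Theorem~\ref{thm:neyman} treats Neyman's models on cubes,
for every dimension and order except one.

\subsubsection*{Related Literature}

\citet{LOS} use Gibbs samplers of this kind for conditional tests. For
Neyman's model, [DHS] show that points in one topological component of the
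manifold communicate, and they report Bormashenko's proof of connectedness
for two moments. \citet{Caputo} studies rates of convergence for pair updates
with conservation laws. We have not found earlier work on whether a finite
block size exists for a general continuous family.

The closest geometric result is due to \citet{Arnold}, \citet{Givental} and
\citet{Kostov}: the increasing vectors in $\R^n$ with given first $m$ power sums
form a contractible or empty set. See \citet{ABDR} for recent developments.
Proposition~\ref{prop:cheb} below is a version of this connectedness with
finitely many moves. Its proof extends the transfers of \citet{HLP} and uses a
standard count of sign changes \citep{KS}. The main contribution here is the
converse, together with the failure in several variables.

Several ideas are borrowed. The Chebyshev condition on derivatives, and the
critical length $\pi$ of Example 1B, occur in curve design \citep{CMP}. The
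rounding step in Lemma~\ref{lem:minima} follows the idea of \citet{SZ}. That
generic convex hulls are bounded by simplices is familiar in singularity
theory; see \citet{Bog}. The dimension count in Section~\ref{sec:closed} is the
one used for neighborly embeddings; see \citet{Vas}.

Section~2 gives two ways of connecting samples and an obstruction, which we
call a trap. Section~3 treats Neyman's models, and Section~4 proves the
classification.

\section{Definitions and Tools}

\subsection{First Definitions}

The sample space $X$ is a smooth manifold of positive dimension, possibly with
corners or several components. The statistic $T:X\to\R^d$ is smooth, and no
$\theta\cdot T$ with $\theta\ne0$ is locally constant. Write $V$ for the span of
$1,T_1,\dots,T_d$ and $K$ for the convex hull of $T(X)$. For a \emph{sample}
$x\in X^n$ put $\bT(x)=\sum_iT(x_i)$. The \emph{fibers} are the sets
\[
\CM_t=\{x\in X^n:\bT(x)=t\}.
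\]
A \emph{$k$-move} changes at most $k$ entries of a sample and preserves $\bT$.
The Markov degree $\kappa(T)$ is the least $k\ge2$ such that, for every $n$, any
two samples in a fiber are joined by finitely many $k$-moves. It is $\infty$ if
there is no such $k$. Transpositions are $2$-moves, so the order of the entries
plays no role.

A \emph{contact set} is the zero set of a nonzero, nonnegative function in $V$.
Equivalently, it is the set of points that $T$ sends into a supporting
hyperplane of $K$. We use the following observation repeatedly: if all entries
of $x$ lie in a contact set, so do all entries of every sample in its fiber.

\subsection{Two Ways of Connecting Samples}

\begin{prop}\label{prop:cheb}
Let $X$ be an interval. Suppose that
\begin{equation}\label{eq:cheb}
\text{every nonconstant $g\in V$ has fewer than $d$ critical points in the interior of $X$.}
\end{equation}
Then $\kappa(T)=d+1$. Two distinct nondecreasing samples in a fiber are joined
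by at most $n-d$ moves of size $d+1$.
\end{prop}

\begin{proof}
By \eqref{eq:cheb}, $\Delta(u_1,\dots,u_d)=\det[T'(u_1),\dots,T'(u_d)]$ is nonzero,
hence of constant sign, for interior points $u_1<\dots<u_d$.

Let $x\ne y$ be nondecreasing samples in a fiber. Let $\sigma_i$ be the sign of
$y_i-x_i$ and $I_i$ the closed interval with ends $x_i,y_i$. If $i<j$ and
$\sigma_i\sigma_j=-1$, then $\max I_i\le\min I_j$. Divide the nonzero $\sigma_i$
into maximal runs of equal sign. We claim that there are at least $d+1$ runs.
If not, put $\phi=\sum\sigma_i1_{I_i}$. We can cut $X$ into $d$ consecutive
intervals $J_l$, on each of which $\phi$ keeps one sign almost everywhere and has
nonzero integral. The vectors $\int_{J_l}\phi\,T'$ sum to $\bT(y)-\bT(x)=0$. But
their determinant is
\[
\int_{J_1\times\dots\times J_d}\phi(u_1)\cdots\phi(u_d)\,\Delta(u)\,du\ne0 .
\]
This proves the claim.

From each of the first $d+1$ runs select one index: the last if the run is
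positive, the first if it is negative. Call these $i_0<\dots<i_d$. On the
interior of the box $\prod_lI_{i_l}$ consider the vector field
\[
v_l(z)=\sigma_{i_l}\,|\Delta(z_0,\dots,z_{l-1},z_{l+1},\dots,z_d)|,
\]
rescaled so that $\sum|v_l|=1$. The signs alternate, so by Cramer's rule the flow
preserves $\sum T(z_l)$. Each $z_l$ moves monotonically toward $y_{i_l}$, and one
of them arrives in finite time. Let the starting point tend to $(x_{i_l})_l$ and
take a limit point of the terminal points. This gives a $(d+1)$-move from $x$ to
a sample $x'$ which changes only selected entries, has $x'_i\in I_i$ for all $i$,
and has $x'_i=y_i$ for some selected $i$.

The sample $x'$ is nondecreasing. Indeed, if $x'_i>x_i$ or $x'_{i+1}<x_{i+1}$, the
selection rule gives $\sigma_i\ge0\ge\sigma_{i+1}$, so
$x'_i\le y_i\le y_{i+1}\le x'_{i+1}$. Otherwise $x'_i\le x_i\le x_{i+1}\le x'_{i+1}$.
Each move lowers the number of disagreements with $y$, and by the claim this
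number is never between $1$ and $d$. So at most $n-d$ moves are needed.

The claim also shows that a $d$-move can only permute entries. The flow lines
show that some fibers with $n=d+1$ are infinite. Hence $\kappa=d+1$.
\end{proof}

\head{Example 1A continued}
For $T=(u,\dots,u^m)$ the function $g'$ is a polynomial of degree less than $m$.
So $\kappa=m+1$ on any interval, as conjectured in [DHS]. For the Gamma family,
$T=(u,\log u)$ and $g'=a+b/u$, so $\kappa=3$.

\begin{prop}\label{prop:convex}
Let $d\ge2$. If $K$ is compact and strictly convex and $\partial K\subseteq T(X)$,
then $\kappa(T)\le5$.
\end{prop}

\begin{proof}
Every $b\in K$ is the midpoint of two points $p,p'\in\partial K$. For interior
$b$, rotate a chord through $b$ and use the intermediate value theorem. Since
$3b=p+2\cdot\frac{b+p'}2$, it follows that a block of two or of three observations
can have any mean of $T$ in $K$.

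Let $n\ge6$. Divide the indices into pairs and at most one triple. Any change of
two block means within $K$ which preserves their weighted sum can be made by a
$5$-move. Samples with the same block means are joined by $3$-moves.

Take $x,y\in\CM_t$. If $t/n\in\partial K$, strict convexity forces all block means
to equal $t/n$, and we are done. Otherwise we may assume that the first block
mean of each sample is interior to $K$: if it is not, average it with a block
mean that differs from it. Now interpolate linearly between the two lists of
block means. The first mean stays a positive distance from $\partial K$. Cut the
interpolation into short steps. In each step move the other means one at a
time, and let the first absorb the change.
\end{proof}

\subsection{Traps}

Call a sample with all entries in $S$ a sample \emph{from} $S$. A finite set
$S\subset X$ is a \emph{$k$-trap} if
\begin{enumerate}
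\item[(i)] every sample from $S$ is an isolated point of its fiber;
\item[(ii)] every $k$-move takes samples from $S$ to samples from $S$;
\item[(iii)] some fiber contains both a sample from $S$ and a sample not from $S$.
\end{enumerate}
Say that $T$ is \emph{trapped} if it has a $k$-trap for every $k$. Then
$\kappa(T)=\infty$. Samples from $S$ have probability zero, but the next result
shows that the failure is not confined to a null set. A \emph{regular point} is
an interior point of $X^n$ at which $D\bT$ has rank $d$.

\begin{prop}\label{prop:open}
Let $X$ be connected, $T$ real analytic, and $\bT$ proper for each $n$. Suppose
there is a $k$-trap, $k\ge2$. For all large $n$ there is a nonempty open set of
$t$ for which $\CM_t$ is a disjoint union of two compact sets, each closed under
$k$-moves and each containing a regular point.
\end{prop}

\begin{proof}
Let $x,y$ be samples of size $n_0$ as in (iii), with $x$ from $S$. Let
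$n\ge n_0+d$, fix $z^0\in S^{n-n_0}$, and put $t_0=\bT(x,z^0)$. Let $A$ be the finite
set of samples from $S$ in $\CM_{t_0}$, and $B$ the rest of $\CM_{t_0}$. By (i), $B$
is compact. By (ii), each point of $A$ differs from each point of $B$ in more than
$k$ entries. By compactness the same holds for some open neighborhoods $A',B'$
of $A,B$. By properness, $\CM_t\subseteq A'\cup B'$ for $t$ near $t_0$. This gives
the splitting.

By analyticity, no $\theta\cdot T$ with $\theta\neq0$ is constant on an open set. So
there are regular points $z\in X^{n-n_0}$ arbitrarily near $z^0$. The samples
$(x,z)\in A'$ and $(y,z)\in B'$ have the same sum $t_1$. Move $x$ and $y$ slightly
into the interior if necessary, and adjust $z$ by the implicit function theorem.
This gives regular points of $\CM_t$ in both $A'$ and $B'$ for all $t$ near $t_1$.
\end{proof}

\noindent\textit{Remarks}

1. Suppose $f>0$. By the co-area formula, for almost every $t$ the conditional
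distribution on $\CM_t$ has positive density with respect to area at regular points
[DHS, Sect.~3.3]. So with positive probability the data fall in a fiber where
the $k$-observation Gibbs sampler has an invariant set of probability strictly
between $0$ and $1$.

2. Both parts are invariant under permutations. So these fibers are
topologically disconnected even after the order of the observations is
forgotten.

\subsection{Traps From Local Minima}

Let $U_1,\dots,U_s$ be disjoint open subsets of $X$. A finite set
$S\subset\bigcup U_j$ is a \emph{set of minima} for $(U_j)$ if there is $g\in V$ such
that, for every $j$, the set $S\cap U_j$ is nonempty and is the set of minimizers
of $g$ on $U_j$. The minimum value may depend on $j$.

\begin{lemma}\label{lem:minima}
Let $S$ be a set of minima for $(U_j)$ which lies in no contact set. Suppose
that whenever $x\in S^k$, $y\in X^k$ and $\bT(x)=\bT(y)$, the samples $x$ and $y$ have
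equally many entries in each $U_j$. Then $S$ is a $k$-trap.
\end{lemma}

\begin{proof}
Suppose $x$ is from $S$, and $y$ is in the same fiber with the same count in each
$U_j$. Then $\sum g(y_i)=\sum g(x_i)$ is the least value possible with these counts,
so $y$ is from $S$. This gives (i) and (ii).

For (iii), let $b$ be the average of $T$ over $S$. As $S$ lies in no contact set,
$b$ is interior to $K$. Choose interior points $u_1,\dots,u_d\notin S$ such that the
ranges of the $DT(u_i)$ span $\R^d$. Since $b$ is interior, we can add further
points and write it as a convex combination $b=\sum_{i=1}^Nw_iT(u_i)$ with all
$w_i>0$. Let $n$ be a large multiple of $|S|$, and choose integers $n_i$ with sum $n$
and $|n_i-nw_i|\le1$. By the implicit function theorem, a small change of
$u_1,\dots,u_d$ gives $\sum n_iT(u_i)=nb$. This sample is not from $S$. It has the
same sum as $n/|S|$ copies of $S$.
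\end{proof}

Call a finite contact set \emph{independent} if its points have distinct,
affinely independent images under $T$.

\begin{lemma}\label{lem:limit}
Let $X$ be compact and $E$ an independent contact set. Let $S_1,S_2,\dots$ be sets
of minima for a fixed family $(U_j)$, none of which lies in a contact set.
Suppose that every limit point of a sequence $u_\nu\in S_\nu$ lies in
$E\cap\bigcup U_j$. Then $T$ is trapped.
\end{lemma}

\begin{proof}
Fix $k$. If the hypothesis of Lemma~\ref{lem:minima} fails for every $S_\nu$, there
are $x^\nu\in S_\nu^k$ and $y^\nu\in X^k$ with equal sums and different counts. Along a
subsequence they converge to $x$ and $y$. Then $x$ is from $E$, so $y$ is from $E$.
By independence, $y$ is a permutation of $x$. All entries of $x$ lie in the open
sets $U_j$, so the counts of $x^\nu$ and $y^\nu$ eventually agree along the
subsequence. This is a contradiction.
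\end{proof}

\head{Example 1B continued}
For $L\le\pi$, Proposition~\ref{prop:cheb} applies. Let $\pi<L<2\pi$. The chord of
the arc gives the independent contact set $E=\{0,L\}$. For $a$ slightly less than
$L$, the function $g(u)=1-\cos(u-a)$ has a minimum at $a$, and $g'(0)=-\sin a>0$. So
$\{0,a\}$ is a set of minima for fixed neighborhoods of $0$ and $L$. It lies in no
contact set, because a nonnegative function in $V$ vanishing at $a$ is a multiple
of $g$. Let $a\uparrow L$ and apply Lemma~\ref{lem:limit}.

\section{Neyman's Smooth Test in Several Variables}

\begin{thm}\label{thm:neyman}
Let $T$ consist of all monomials of degrees $1,\dots,m$ in $\xi_1,\dots,\xi_q$.
\begin{enumerate}
\item[(a)] Let $X=[0,1]^q$. If $q=1$ or $m=1$, then $\kappa=m+1$. If $q,m\ge2$ and
$(q,m)\ne(2,2)$, then $T$ is trapped.
\item[(b)] Let $X=\R^q$ and let $m$ be even. If $q=1$ or $m=2$, then $\kappa=m+1$.
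Otherwise $T$ is trapped.
\end{enumerate}
\end{thm}

\subsection{The Finite Cases}

Proposition~\ref{prop:cheb} covers $q=1$. Applied to one coordinate at a time, it
also covers $m=1$.

Let $X=\R^q$ and $m=2$, and view samples as $n\times q$ matrices. Two samples $x,y$
lie in one fiber exactly when $y=Ox$ for an orthogonal $O$ fixing the vector
$\mathbf 1$ of ones. Call such an $O$ elementary if it acts on only three
coordinates. The vector $Oe_n$ has the same sum and sum of squares as $e_n$. By
the case $q=1$, a product of elementary maps carries it to $e_n$. Induction on $n$
shows that $O$ is a product of elementary maps, so $\kappa\le3$. A pair of points
is determined by its mean and covariance, so $2$-moves only permute, and
$\kappa=3$.

\subsection{A Trap on a Hyperbola}

If $Y$ is a contact set, the fiber of a sample from $Y$ consists of samples from
$Y$. So a $k$-trap for the restriction of $V$ to $Y$ is a $k$-trap for $V$. We use
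this in both remaining parts of the proof.

Let $q\ge2$, $m\ge4$, and first take $X=\R^q$. The zero set of
$(\xi_1\xi_2-1)^2+\sum_{j\ge3}\xi_j^2$ is the hyperbola
\[
Y=\{(u,1/u,0,\dots,0):u\ne0\}.
\]
On $Y$ the space $V$ restricts to the span of $u^{-m},\dots,u^m$. Let $r$ be the
largest even integer not exceeding $m$. Choose distinct $a_1,\dots,a_r$ near $1$
and put
\[
g(u)=u^{-r}\prod_{j=1}^r(u-a_j)^2 .
\]
On $U_1=\{u>0\}$ the minimizers of $g$ are the $a_j$. On $U_2=\{u<0\}$,
\[
\log g(-e^v)=\sum_{j=1}^r\bigl(2\log(e^v+a_j)-v\bigr).
\]
The $j$th term is strictly convex with minimum at $v=\log a_j$. So $g$ has a unique
minimizer $-a_0$ on $U_2$, and $a_0$ lies between the least and greatest of
$a_1,\dots,a_r$. Thus $S=\{-a_0,a_1,\dots,a_r\}$ is a set of minima.

If $h\in V$ is nonnegative on $Y$, its highest and lowest exponents are even. So
$u^rh$ is a polynomial of degree at most $2r$. If $h$ vanishes on $S$, this
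polynomial has $r+1$ double roots and is zero. Hence $S$ lies in no contact set of
the restricted space.

It remains to check the counts in Lemma~\ref{lem:minima}. Put $\psi(u)=(u+1/u)/2$.
Both $\psi$ and $\psi^2$ belong to the restricted space, and
\[
|\psi(u)-\operatorname{sgn}u|=|\psi(u)|-1\le\psi(u)^2-1 .
\]
Take the $a_j$ so near $1$ that $\psi^2-1<1/k$ on $S$. Let $x\in S^k$ and $y\in Y^k$ have
equal sums. Then $\sum\operatorname{sgn}x_i$ and $\sum\operatorname{sgn}y_i$ are each at
distance less than $1$ from $\sum\psi(x_i)=\sum\psi(y_i)$. They have the same parity,
so they are equal. Thus $S$ is a $k$-trap. For $m=4$ it is the five-point set of
Example 1A.

The space $V$ is invariant under invertible affine maps. Use one to place $S$, and
the two samples in (iii), inside the unit cube. Properties (i) and (ii) persist
when $X$ is made smaller. This proves (b), and proves (a) for $m\ge4$.

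\subsection{A Trap on Two Segments}

On the cube, let $Y$ be the zero set of
\[
\begin{cases}
\xi_1(\xi_1+\xi_2-\frac32)^2+\sum_{j\ge3}\xi_j & \text{if } m=3,\ q\ge2,\\[2pt]
\xi_1\xi_2+(\xi_1+\xi_2-\xi_3-\frac12)^2+\sum_{j\ge4}\xi_j & \text{if } m=2,\ q\ge3 .
\end{cases}
\]
In each case $Y$ consists of two segments $U_1,U_2$, whose lines cross at a point
outside both. Parametrize $U_i$ by the distance $u\in[\alpha_i,\beta_i]$ from that
point, so that $\alpha_i>0$. Then $V$ restricts to the pairs $(p_1,p_2)$ of polynomials
of degree at most $m$ with $p_1(0)=p_2(0)$.

The pair $p_i=(u-\alpha_i)(\beta_i-u)/(\alpha_i\beta_i)$ shows that the set $E$ of four
endpoints is a contact set. It is independent, since quadratics vanishing at $0$
can take any values there. For interior points $a$ of $U_1$ and $b$ of $U_2$ put
\[
(P_1,P_2)=
\begin{cases}
\bigl((u-\alpha_1)(u-a)^2,\ (\beta_2-u)(u-b)^2\bigr) & \text{if } m=3,\\[2pt]
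\bigl((u-a)^2,\ (u-\alpha_2)(\beta_2-u)\bigr) & \text{if } m=2 .
\end{cases}
\]
Let $S$ consist of the zeros of $P_1$ on $U_1$ and of $P_2$ on $U_2$. It is a set of
minima, with $g=(P_1-P_1(0),P_2-P_2(0))$. A nonnegative pair vanishing on $S$ has the
form $(c_1P_1,c_2P_2)$ with $c_1,c_2\ge0$. Since $P_1(0)P_2(0)<0$, the matching
condition at $0$ forces $c_1=c_2=0$. Now let $a\to\alpha_1$ and $b\to\beta_2$, and apply
Lemma~\ref{lem:limit} on $Y$. This completes the proof of
Theorem~\ref{thm:neyman}. \qed

\section{Exponential Families in General Position}

In this section $X$ is either $[0,1]$, with $q=1$, or a compact connected real
analytic submanifold of a Euclidean space, without boundary, of dimension
$q\ge2$. Fix $d\ge2$. Let $F$ be any finite dimensional space of real analytic
functions on $X$ containing the polynomials of degree at most $3d+2$. ``Almost
every $T$'' refers to Lebesgue measure on $F^d$.

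\begin{thm}\label{thm:generic}
The following hold for almost every $T$.
\begin{enumerate}
\item[(a)] Let $X=[0,1]$. If \eqref{eq:cheb} holds, then $\kappa(T)=d+1$. Otherwise $T$
is trapped, and $\kappa(T)=\infty$.
\item[(b)] Let $q\ge2$. If $\partial K\subseteq T(X)$, then $\kappa(T)\le5$. Otherwise $T$
is trapped, and $\kappa(T)=\infty$. The second case holds whenever $d\ge q+2$.
\end{enumerate}
\end{thm}

The plan is as follows. A contact set with too many points can be perturbed
into a trap. So if $T$ is not trapped, the sphere $\partial K$ embeds in a space of
measures with few atoms. Invariance of domain then determines all the contact
sets.

\subsection{Contact Sets}

Give each interior point of $X$ \emph{weight} $q+1$, and each endpoint of $[0,1]$
weight $1$. The weight of a finite set is the sum over its points. On an interval
this is twice the index of \citet{KS}.

Consider tuples $a=(a_1,\dots,a_s)$ of distinct points, with specified entries equal
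to specified endpoints and the rest interior. They form a manifold $C$ of some
dimension $c$, and each has weight $s+c$. Let $Z$ be the set of
$(\theta,a)\in S^{d-1}\times C$ for which $h=\theta\cdot T$ takes the same value at all
$a_j$ and has a critical point at each interior $a_j$. Call $(\theta,a)\in Z$
\emph{nondegenerate} if
\begin{itemize}
\item $h$ has nonsingular Hessian at each interior $a_j$, and $h'\ne0$ at each
endpoint $a_j$;
\item the ranges of $DT(a_j)$ at the interior $a_j$ span a space of dimension
$\min(c,d-1)$.
\end{itemize}
A contact set is nondegenerate if it is the set of minimizers
$\{a_1,\dots,a_s\}$ of $\theta\cdot T$ for such a pair. Dimension below means
Hausdorff dimension.

\begin{lemma}\label{lem:gp}
For almost every $T$:
\begin{enumerate}
\item[(a)] every contact set has at most $d$ points and is independent;
\item[(b)] for $s\le d$, the tuples in $C$ that lie in a contact set form a set of
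dimension at most $d-s$;
\item[(c)] the convex hulls of $T(E)$, over nondegenerate contact sets $E$, have
dense union in $\partial K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s\le d+1$. Polynomials of degree $3d+2$ can have arbitrary $2$-jets at $s$
distinct points. So, in local charts, the map sending $(T,\theta,a)$ to $\theta$ and
the $2$-jets of $T$ at the $a_j$ is a submersion. Take a semialgebraic condition of
codimension $\ell$ on $\theta$ and the jets, and apply the parametric transversality
theorem to its strata. For almost every $T$, the pairs $(\theta,a)$ satisfying the
condition lie in countably many manifolds of dimension at most $d-1+c-\ell$. There
are no such pairs if this number is negative.

For fixed $\theta$, the set $Z$ is defined by $c+s-1$ independent linear conditions
on the jets of $h$. So $\dim Z\le d-s$, and $Z$ is empty for $s=d+1$. This gives (b)
and the first part of (a).

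These conditions leave free the Hessians of $h$, its derivatives at endpoints, and
the jets of the component of $T$ orthogonal to $\theta$. For $2\le s\le d$, affine
dependence of $s$ points in $\theta^\perp$ has codimension $d-s+1$. So it does not
occur on $Z$, which finishes (a).

Degeneracy has codimension at least one, so the degenerate pairs lie in manifolds
of dimension at most $d-s-1$. The corresponding simplices cover a set of dimension
at most $(d-s-1)+(s-1)=d-2$. Every point of $\partial K$ lies in the simplex of some
contact set, and every nonempty open subset of $\partial K$ has dimension $d-1$.
This gives (c).
\end{proof}

From now on $T$ satisfies the conclusions of Lemma~\ref{lem:gp}.

\begin{lemma}\label{lem:heavy}
If a nondegenerate contact set has at least two points and weight greater than
$d$, then $T$ is trapped.
\end{lemma}

\begin{proof}
Let $(\theta,a)$ be the corresponding pair, and choose small disjoint neighborhoods
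$U_j$ of the $a_j$. For small $\eta\in\R^d$, the function $(\theta+\eta)\cdot T$ has a
unique minimizer $a_j(\eta)$ on $U_j$. Endpoints stay fixed. At an interior point,
$a_j(\eta)$ is smooth with derivative $-H_j^{-1}DT(a_j)^{\top}$ at $\eta=0$, where $H_j$
is the Hessian of $\theta\cdot T$. So the map $\eta\mapsto a(\eta)\in C$ has rank
$\min(c,d-1)$ at $0$. This exceeds $d-s$, because $s+c>d$ and $s\ge2$. By
Lemma~\ref{lem:gp}(b), there are arbitrarily small $\eta$ for which $a(\eta)$ lies in no
contact set. Apply Lemma~\ref{lem:limit}.
\end{proof}

By Lemma~\ref{lem:gp}(a), each $b\in\partial K$ equals $\int T\,d\mu_b$ for a unique
probability measure $\mu_b$ on $X$. The map $b\mapsto\mu_b$ is injective. By uniqueness
and compactness, it is continuous for the weak topology. Let $\mathcal B$ be the set
of probability measures whose support has weight at most $d$. This set is compact,
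since weight cannot increase when atoms merge, vanish or reach an endpoint. The
set of point masses is compact too. So Lemmas~\ref{lem:gp}(c) and~\ref{lem:heavy}
give:
\begin{equation}\label{eq:few}
\text{if $T$ is not trapped, every $\mu_b$ is a point mass or belongs to $\mathcal B$.}
\end{equation}

\subsection{Closed Manifolds}\label{sec:closed}

\begin{proof}[Proof of Theorem~\ref{thm:generic}(b)]
Suppose $\partial K\subseteq T(X)$. Comparing dimensions gives $d\le q+1$. A segment in
$\partial K$ would give an infinite contact set, so $K$ is strictly convex, and
Proposition~\ref{prop:convex} applies.

Conversely, suppose $T$ is not trapped. By \eqref{eq:few}, every $\mu_b$ has at most
$r=\max(1,\lfloor d/(q+1)\rfloor)$ atoms. If $r=1$, then $\partial K\subseteq T(X)$ as
required. We show that $r\ge2$ is impossible.

The means of $T$ under measures with at most $j$ atoms form a set of dimension at
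most $j(q+1)-1$. Taking $j=r$ shows that $d=r(q+1)$. Taking $j=r-1$ shows that the
compact set
\[
N=\{b\in\partial K:\mu_b\text{ has fewer than $r$ atoms}\}
\]
has dimension at most $d-q-2\le d-4$.

Let $\mathcal U$ be the space of probability measures with exactly $r$ atoms. Ordered
lists of $r$ distinct points with positive masses of total one form a manifold of
dimension $d-1$. This manifold is connected because $q\ge2$, and $\mathcal U$ is its
quotient by a free action of the symmetric group. So $\mathcal U$ is a connected
$(d-1)$-manifold whose fundamental group maps onto the symmetric group. Composing
with the sign shows that $H_1(\mathcal U;\mathbb Z/2)\ne0$.

The map $b\mapsto\mu_b$ is a continuous injection of the nonempty manifold
$\partial K\setminus N$ into $\mathcal U$. By invariance of domain it is open. Its image is
closed in $\mathcal U$ because $\partial K$ is compact. So it is a homeomorphism. But
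$\partial K$ is a $(d-1)$-sphere, and Alexander duality gives
\[
H_1(\partial K\setminus N;\mathbb Z/2)\cong\check H^{d-3}(N;\mathbb Z/2)=0 .
\]
The last group vanishes because the covering dimension of $N$ is at most its
Hausdorff dimension \citep[Chaps.~VII, VIII]{HW}. This is a contradiction.
\end{proof}

\subsection{The Interval}

Let $X=[0,1]$ and suppose that $T$ is not trapped. In view of
Proposition~\ref{prop:cheb}, it remains to prove \eqref{eq:cheb}.

\begin{lemma}\label{lem:faces}
A finite set lies in a contact set if and only if its weight is at most $d$.
\end{lemma}

\begin{proof}
For the statistic $(u,\dots,u^d)$ the assertion follows by counting the roots of a
nonnegative polynomial, and contact sets are independent. So the first $d$ moments
map $\mathcal B$ bijectively onto the boundary of a convex body, and $\mathcal B$ is
homeomorphic to $S^{d-1}$.

Return to $T$. Point masses belong to $\mathcal B$ because $d\ge2$. By \eqref{eq:few},
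$b\mapsto\mu_b$ is a continuous injection of the sphere $\partial K$ into the sphere
$\mathcal B$. By invariance of domain it is onto. Finally, a finite set lies in a
contact set exactly when its uniform measure is one of the $\mu_b$.
\end{proof}

Example 1B shows that this conclusion is weaker than \eqref{eq:cheb}. To go further,
we look for traps whose points cluster together. For $0\le l\le d$ put
\[
D_l(x)=\det\bigl[T'(0),\dots,T^{(d-l)}(0),\,T'(x),\dots,T^{(l)}(x)\bigr].
\]
After discarding another null set of $T$, we may assume that for $1\le l\le d$,
\begin{equation}\label{eq:simple}
D_{l-1}D_l\ \text{ has only simple zeros in $(0,1)$ and does not vanish at $1$.}
\end{equation}
To see this, note that for $x>0$ the vectors $T^{(i)}(0)$, $i\le d$, and $T^{(j)}(x)$,
$j\le d+1$, can be prescribed freely. The determinants $D_{l-1}$, $D_l$ and $D_l'$ use
different sets of these columns. They are therefore nonproportional irreducible
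polynomials, and any two vanish together in codimension two. There is only one
parameter $x$, so transversality gives \eqref{eq:simple}.

Since $D_0\ne0$, the space of derivatives of functions in $V$ has a basis
$f_0,\dots,f_{d-1}$ with $f_i(u)=u^i+O(u^d)$. Let $W_l$ be the Wronskian of
$f_{d-l},\dots,f_{d-1}$, with $W_0=1$. Each $W_l$ is a nonzero constant multiple of
$D_l$. We write $g[\,\cdots]$ for divided differences, with repeated nodes allowed.
The \emph{node list} of a finite set repeats each point according to its weight.

\begin{lemma}\label{lem:two}
Let $0<x\le1$, with $\{0,x\}$ of weight at most $d$. Let $1\le l\le d$, with $l$ even if
$x<1$. Then $W_{l-1}(x)W_l(x)\ge0$.
\end{lemma}

\begin{proof}
Suppose the product is negative, and put $i=d+1-l$. Consider the $d-1$ conditions
\begin{equation}\label{eq:hermite}
g^{(j)}(0)=0\quad(1\le j<i),\qquad g^{(j)}(x)=0\quad(1\le j<l)
\end{equation}
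on $g\in V$. As $W_{l-1}(x)\ne0$, they are linearly independent and have a solution
for which $g'-f_{d-l}$ is in the span of $f_{d-l+1},\dots,f_{d-1}$. Then $g^{(i)}(0)>0$.
Replacing $f_{d-l}$ by $g'$ in $W_l$ and expanding along the first column gives
\[
(-1)^lg^{(l)}(x)=-W_l(x)/W_{l-1}(x)>0 .
\]

Choose a set of weight $i$ within $\epsilon$ of $0$, and a set of weight $l$ within
$\epsilon$ of $x$. This is possible by the parity assumption. Let their node lists be
$\alpha_1,\dots,\alpha_i$ and $\beta_1,\dots,\beta_l$. As $\epsilon\to0$, the conditions
\[
g[\alpha_1,\dots,\alpha_j]=0\quad(2\le j\le i),\qquad
g[\beta_1,\dots,\beta_j]=0\quad(2\le j\le l)
\]
converge to the independent conditions \eqref{eq:hermite}. So they have solutions
$g_\epsilon\to g$. Newton's interpolation formula gives
\begin{align*}
g_\epsilon(u)-g_\epsilon(\alpha_1)&=g_\epsilon[\alpha_1,\dots,\alpha_i,u]\,\textstyle\prod_j(u-\alpha_j),\\
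g_\epsilon(u)-g_\epsilon(\beta_1)&=(-1)^lg_\epsilon[\beta_1,\dots,\beta_l,u]\,\textstyle\prod_j(\beta_j-u).
\end{align*}
Both products are nonnegative on $[0,1]$. For small $\epsilon$, the factors before them
are positive on fixed neighborhoods of $0$ and $x$ respectively. So the union of the
two sets is a set of minima for these neighborhoods. It has weight $d+1$. By
Lemma~\ref{lem:faces} it lies in no contact set, while its limit $\{0,x\}$ does lie in
one. By Lemma~\ref{lem:limit}, $T$ is trapped, contrary to assumption.
\end{proof}

\begin{lemma}\label{lem:one}
If $d$ is odd, $W_d$ has no zero in $(0,1)$.
\end{lemma}

\begin{proof}
Suppose $x_0$ is a zero. It is simple by \eqref{eq:simple}. For $x$ near $x_0$, let
$\beta_1,\dots,\beta_{d+1}$ be the node list of
\[
S(x,\epsilon)=\{x+j\epsilon:1\le j\le(d+1)/2\}.
\]
The determinant of the vectors $T[\beta_1,\dots,\beta_j]$, $2\le j\le d+1$, converges
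uniformly to a nonzero multiple of $W_d(x)$ as $\epsilon\to0$. So it vanishes at points
$x_\epsilon\to x_0$. There are then unit vectors $\theta_\epsilon$ such that all these
divided differences of $g_\epsilon=\theta_\epsilon\cdot T$ vanish.

Along a subsequence $g_\epsilon\to g$, where $g$ is nonconstant and
$g'(x_0)=\dots=g^{(d)}(x_0)=0$. If also $g^{(d+1)}(x_0)=0$, then $D_d'(x_0)=0$, which is
excluded. Changing signs if necessary, we may assume $g^{(d+1)}(x_0)>0$. As in the
last proof, Newton's formula shows that $S(x_\epsilon,\epsilon)$ is a set of minima for a
fixed neighborhood of $x_0$. It has weight $d+1$ and shrinks to $\{x_0\}$.
Lemmas~\ref{lem:faces} and~\ref{lem:limit} show that $T$ is trapped, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}(a)]
We use a criterion of \citet{Polya}. If the Wronskians of $(\phi_1)$,
$(\phi_1,\phi_2)$, \dots, $(\phi_1,\dots,\phi_d)$ have no zeros on an interval, then every
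nontrivial linear combination of the $\phi_j$ has at most $d-1$ zeros there. So
\eqref{eq:cheb} follows once $W_1,\dots,W_d$ are shown to have no zeros in $(0,1)$.

Let $d\ge3$. Then $\{0,x\}$ has weight at most $d$ for every $x$. For even $l$,
Lemma~\ref{lem:two} shows that $W_{l-1}W_l\ge0$ on $(0,1)$. The zeros of this product
are simple, so there are none. This covers every $W_l$ except $W_d$ for odd $d$, which
is covered by Lemma~\ref{lem:one}.

Let $d=2$. By Lemmas~\ref{lem:gp}(a) and~\ref{lem:faces}, $T$ maps $[0,1]$ injectively
onto an arc of the convex curve $\partial K$. By \eqref{eq:simple}, $T'$ does not vanish.
So the tangent lines support $K$ and the curvature does not change sign. Hence $W_2$,
whose zeros are simple, has none in $(0,1)$.

A zero of $W_1$ in $(0,1)$ is a point whose tangent is parallel to the tangent at $0$.
Contact sets have weight at most $2$, so distinct points of $[0,1)$ have distinct
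tangent lines. There are only two supporting lines in each direction, so $W_1$ has
at most one zero in $(0,1)$. Now $W_1=f_1$ is positive just to the right of $0$. If it
had a zero, \eqref{eq:simple} would give $W_1(1)<0$. This contradicts
Lemma~\ref{lem:two} with $l=1$ and $x=1$.
\end{proof}

\subsection{Consequences for Testing}

\noindent\textit{Remarks}

1. If $\kappa=\infty$, then for infinitely many $n$ some fiber is not connected even by
moves that redraw \emph{all but one} of the observations. Otherwise every
sufficiently large move would factor into smaller ones, and induction would give
$\kappa<\infty$.

2. The finite cases of Theorem~\ref{thm:generic} occur on open sets of statistics.
Small perturbations of $(u,\dots,u^d)$ satisfy P\'olya's criterion, and small
perturbations of the round sphere remain strictly convex.

3. The words ``almost every'' cannot be dropped. On the torus, take
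$T=(\cos u,\sin u,\cos v,\sin v)$, so that $d=q+2$. Proposition~\ref{prop:convex},
applied to each factor, gives $\kappa\le5$. Almost every perturbation of this statistic
has $\kappa=\infty$.

4. The data sets we construct are clustered near a few points. They have positive
probability, but we do not claim that typical data are affected. The conclusion is
that, for a trapped family, no fixed block size gives a sampler that is irreducible
almost surely for every $n$. The procedure of \citet{BC}, recommended in
[DHS, Sect.~4.4] for chains not known to be connected, still gives valid tests.

5. We have not decided the case $q=m=2$ of Theorem~\ref{thm:neyman}(a), or found the
analog of Theorem~\ref{thm:generic} for the circle.

\end{document}
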